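# When Mirror Descent Does Not Strike: Mirror Maps Cannot Replace Clipping under Directional Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vural et al. showed that a suitable mirror map makes gradient clipping unnecessary when the *norm* of the stochastic gradient has a bounded $(1+\kappa)$-th moment. We ask whether this survives when the moment is bounded in each *direction*. A clipped method then has error $O((d/T)^{\kappa/(1+\kappa)})$ on every symmetric convex body. For $\kappa<1$, we show that mirror descent loses a polynomial factor in the dimension, whatever the mirror map.

For lazy mirror descent, the best rate on any such body is $\pi_{1+\kappa}T^{-\kappa/(1+\kappa)}$, where $\pi_{1+\kappa}\ge\sqrt d$ is an absolutely summing norm. For mirror descent with Bregman projection and constant step size, the best rate on the Euclidean ball is $\sqrt d\,T^{-\kappa/(1+\kappa)}$. On the cube, the same holds for long-run average regret, up to logarithms in $d$.

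## 1 Introduction

Let $\mathcal S\subset\mathbb R^d$ be an origin-symmetric convex body and let $f$ be convex. We wish to solve
$$\underset{x\in\mathcal S}{\text{minimize}}\ f(x)$$
from $T$ unbiased stochastic gradients. Throughout, $\kappa\in(0,1]$, $p=1+\kappa$ and $\beta=\kappa/(1+\kappa)$.

Vural et al. [VYB+22] proved that stochastic mirror descent (SMD) is minimax optimal on the cube $[-1,1]^d$ under infinite variance, with no clipping. Their explanation is that the inverse mirror map shrinks large vectors. With the $\ell_1$-norm, their assumption is the left-hand condition below, and their rate is $(d/T)^\beta$:
$$\mathbb E\sup_{u\in\mathcal S}|\langle g,u\rangle|^p\le1,\qquad\qquad \sup_{u\in\mathcal S}\mathbb E|\langle g,u\rangle|^p\le1 .$$
The right-hand condition is weaker, and is the kind used in heavy-tailed mean estimation [CTBJ22]. Passing to it leaves the minimax rate on the cube unchanged. This raises two questions.

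- A *robustness* question: can some mirror map still do the work of clipping?
- A *geometric* question: if not, which parameter of $\mathcal S$ determines the best rate of mirror descent?

Our contributions are the following.

- We determine the best rate of lazy mirror descent on every $\mathcal S$, over all regularizers and deterministic step sizes (Theorems 1 and 2). For $\kappa<1$, it is polynomially suboptimal on **every** body.
- For the projected algorithm of [VYB+22], we prove a sharp lower bound on the Euclidean ball for **all** mirror maps (Theorem 3). It uses linear objectives and i.i.d. gradients. Accuracy $\varepsilon$ requires order $d^{(1+\kappa)/(2\kappa)}\varepsilon^{-1/\beta}$ gradients, while $d\,\varepsilon^{-1/\beta}$ suffice with clipping. At $\kappa=1/5$, this is $d^3$ against $d$.
- We prove the corresponding regret bound on the cube, again for all mirror maps (Theorem 4).

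### 1.1 Related work

Under norm moments, mirror descent is nearly universal in online learning [SST11]. The results of [VYB+22] have since been extended to unclipped SGD and to strongly convex mirror maps [FHL25, Liu25a, Liu26]. The work [FHL25] also gives high-probability lower bounds for SGD.

The closest work is Liu [Liu25b]. Following [CTBJ22], it shows that clipped SGD benefits from directional moments in Euclidean geometry and is optimal in expectation. The optimal dependence on the confidence level is obtained in [ZWZ+26]. These minimax results do not say whether an unclipped method can do as well.

Lower bounds against a whole family of algorithms appear in [CLD19], which separates quadratic mirror maps from general ones. We know of no earlier heavy-tailed bound that separates all mirror maps from the minimax rate.

Our proofs borrow the mostly silent oracle of [VYB+22]. We also use two ideas from elsewhere: later Gaussian noise hides earlier shifts [FMTT18], and reflected paths can be compared by monotonicity [Tan79].

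**Outline of the paper.** Section 2 defines the model. Section 3 gives upper bounds, Section 4 gives lower bounds, and Section 5 discusses what remains. The proofs are in the appendices.

## 2 Mirror Descent and Directional Moments: Preliminaries

Write $\|g\|_*=\max_{u\in\mathcal S}\langle g,u\rangle$, and write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Directional oracle).** Given the past $\mathcal F_t$, the oracle returns $g_{t+1}$ satisfying
$$\mathbb E[g_{t+1}\mid\mathcal F_t]\in\partial f(x_t),\qquad \sup_{u\in\mathcal S}\mathbb E\big[|\langle g_{t+1},u\rangle|^p\mid\mathcal F_t\big]\le1 .$$

An *instance* is a convex objective together with such an oracle. The model is invariant under linear changes of variables. The average regret is
$$\mathcal R_T=\frac1T\sum_{t<T}\mathbb E\big[f(x_t)-\min_{\mathcal S}f\big].$$
It bounds the error of the averaged iterate, and equals that error when $f$ is linear.

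**The algorithms.** As in [VYB+22], a *potential* is a strictly convex $C^1$ function $\Psi$ on $\mathbb R^d$ with coercive gradient. Its mirror map is $\nabla\Psi$, and $D(u,x)=\Psi(u)-\Psi(x)-\langle\nabla\Psi(x),u-x\rangle$. The projected algorithm is
$$x_0=0,\qquad x_{t+1}=\arg\min_{u\in\mathcal S}\{\eta\langle g_{t+1},u\rangle+D(u,x_t)\}.\tag{SMD}$$

A *lazy method* has the form
$$x_t=A_t\Big(-\sum_{s\le t}\eta_{t,s}g_s\Big),$$
where the weights $\eta_{t,s}\ge0$ and the measurable monotone maps $A_t:\mathbb R^d\to\mathcal S$ are deterministic. This includes dual averaging, $A_t(\theta)=\arg\max_{u\in\mathcal S}\{\langle\theta,u\rangle-\Psi_t(u)\}$, with or without momentum. It also includes mirror descent with barrier potentials, where no projection occurs.

**Definition 1.** The *$p$-summing norm* $\pi_p=\pi_p(\mathcal S)$ is the least constant such that every random vector $\xi$ satisfies
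$$\mathbb E\|\xi\|_*^p\le\pi_p^p\sup_{u\in\mathcal S}\mathbb E|\langle\xi,u\rangle|^p.$$

It is classical that $\pi_p\ge\pi_2=\sqrt d$ [DJT95, Chapters 2 and 4]. For the ball and the cube, Khintchine's inequality $|g|\le\sqrt2\,\mathbb E|\sum_i\pm g_i|$ gives $\pi_p\le\sqrt{2d}$. For the cross-polytope, $\pi_p=d^{1/p}$.

## 3 Convergence with and without Clipping

Pietsch's domination theorem [DJT95, Theorem 2.12] gives a probability measure $\nu$ on $\mathcal S$ such that
$$\|\theta\|_*^p\le\pi_p^p\int|\langle\theta,u\rangle|^p\,d\nu(u)\qquad\text{for all }\theta .\tag{1}$$
We use the $\ell_p$ potential of [VYB+22], with $\nu$ in place of the coordinates.

**Theorem 1.** Let $\Psi$ be the conjugate of $\Psi^\star(\theta)=\frac1p\int|\langle\theta,u\rangle|^pd\nu(u)$, and let $\eta=(\pi_p^{1/\beta}/2T)^{1/p}$. On every instance, both (SMD) and dual averaging satisfy
$$\mathcal R_T\le2\pi_pT^{-\beta}.$$

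The next proposition is our benchmark. It uses standard tools: exponential weights with truncated losses (see, e.g., [MEH25]) and a sparse oracle as in [VYB+22]. The Euclidean rate is due to [Liu25b].

**Proposition 1.** For every $\mathcal S$, a method that clips finitely many linear functionals of the gradient attains $\mathcal R_T\le14(d/T)^\beta$. On the ball and the cube, every method has worst-case expected error at least $\frac14\min\{1,(d/T)^\beta\}$, even for linear objectives and i.i.d. gradients.

## 4 Lower Bounds for All Mirror Maps

The gap between these two rates is not an artifact of the analysis.

**Theorem 2.** For every $\mathcal S$ and $T$, there is a distribution over instances, each with a linear objective and i.i.d. gradients, such that every lazy method satisfies
$$\mathbb E\big[f(x_t)-\min_{\mathcal S}f\big]\ge\frac{\beta^2}{14}\min\{1,\pi_pT^{-\beta}\}\qquad\text{for all }t\le T .$$

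A lazy method sees only a weighted sum, so it cannot distinguish one large gradient from many small ones. This argument fails for (SMD). Its projection is nonlinear and discards part of a large gradient, much as clipping does. Nevertheless, the bound persists.

**Theorem 3.** Let $\mathcal S$ be the Euclidean ball. For every $T$, there is a distribution over instances, each with a linear objective and i.i.d. gradients, such that (SMD) with any $\Psi$ and $\eta$ satisfies
$$\mathbb E\big[f(x_t)-\min_{\mathcal S}f\big]\ge c_\kappa\min\{1,\sqrt d\,T^{-\beta}\}\qquad\text{for all }t\le T .$$
The same holds on the cube for every separable potential $\Psi(x)=\sum_i\psi_i(x_i)$.

By linearity, Theorems 2 and 3 apply to any average of the iterates with deterministic weights. The separable case includes the potential with which [VYB+22] attain $(d/T)^\beta$ on the cube. Non-separable potentials do not repair the regret.

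**Theorem 4.** Let $\mathcal S=[-1,1]^d$ and $T\ge T_0(d,\kappa)$. For every $\Psi$ and $\eta$, there is an instance on which (SMD) satisfies
$$\mathcal R_T\ge c_\kappa\frac{\sqrt d}{\log^{16}(2d)}\,T^{-\beta}.$$

In these theorems $c_\kappa>0$ depends only on $\kappa$. The potential may depend on $d$, $\kappa$ and $T$, and no modulus of convexity or smoothness is assumed.

For Theorem 3, the noise contains Gaussian jumps at every dyadic scale, each large enough to hide the signal gathered just before it. The difficulty is that the projection might amplify that signal in between. On the ball, we show that the projection acts through a time change of low metric entropy, so it can amplify very little information.

On the cube the normal cones are high-dimensional, and we argue differently. A volume inequality locates a point and a noise scale from which recovery is slow.

## 5 Discussion

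Mirror descent pays for the norm of heavy-tailed noise even when every direction is much lighter. The optimality found in [VYB+22] therefore depends on how the noise is measured. Several questions remain.

1. Theorems 3 and 4 assume a constant step size and a start at the center. Only Theorem 2 covers arbitrary deterministic schedules.
2. Theorem 4 concerns regret, which is the quantity bounded in the proof of [VYB+22]. We have not proved it for the averaged iterate with non-separable potentials, and we have not optimized its logarithm.
3. We do not know whether $\pi_p$ governs projected mirror descent on every body.
4. The method in Proposition 1 uses exponentially many functionals. It would be useful to know which bodies admit an efficient version.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

By (1), $\Psi^\star$ is strictly convex and superlinear. It is also $C^1$, so $\Psi$ is a potential. Moreover, $\Psi(0)=0$ and (1) gives $0\le\Psi\le\beta\pi_p^{1/\beta}$ on $\mathcal S$.

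With $\theta_t=\nabla\Psi(x_t)$, both algorithms satisfy the standard inequality [Ora19]
$$\eta\sum_{t<T}\langle g_{t+1},x_t-u\rangle\le\Psi(u)+\sum_{t<T}D_{\Psi^\star}(\theta_t-\eta g_{t+1},\theta_t),\qquad u\in\mathcal S .$$
The scalar bound $|a+b|^p\le|a|^p+p|a|^{\kappa}\operatorname{sgn}(a)b+2|b|^p$ from [VYB+22] shows that each divergence is at most $\frac2p\eta^p\int|\langle g_{t+1},u\rangle|^pd\nu(u)$. Its expectation is at most $2\eta^p/p$. Hence
$$\mathcal R_T\le\frac{\beta\pi_p^{1/\beta}}{\eta T}+\frac2p\eta^\kappa=2^{1/p}\pi_pT^{-\beta}.\qquad\square$$

### A.2 Proof of Proposition 1

Take a $\frac12$-net $\mathcal N$ of $\mathcal S$ in its own norm, with at most $5^d$ points. Then $\mathcal S\subset2\operatorname{conv}\mathcal N$. Let $\mathcal W$ be the set of probability vectors $w$ on $\mathcal N$ with $x(w)=2\sum_uw_uu\in\mathcal S$.

Let $\ell_{t,u}$ be $2\langle g_t,u\rangle$ clipped to $[-1/\eta,1/\eta]$. Run exponential weights with relative-entropy projection onto $\mathcal W$, starting from the projection of the uniform vector, and play $x(w_t)$. The standard bound is
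$$\sum_{t<T}\langle\ell_{t+1},w_t-w\rangle\le\frac{d\log5}{\eta}+\eta\sum_{t<T}\sum_uw_{t,u}\ell_{t+1,u}^2,\qquad w\in\mathcal W.$$
Each loss has conditional bias at most $4\eta^\kappa$ and conditional second moment at most $4\eta^{\kappa-1}$. Thus $\mathcal R_T\le d\log5/(\eta T)+12\eta^\kappa$. Take $\eta=(d/T)^{1/p}$.

For the lower bound, let $\mathcal S$ be $[-1,1]^d$ or the ball of radius $\sqrt d$. Draw $\alpha$ uniformly from $\{\pm1\}^d$. With probability $\rho=\min\{1,d/4T\}$, return $-\rho^{-1/p}\alpha_ie_i$ for a uniform index $i$. Otherwise return $0$.

This is an instance with $f(x)=-\rho^\beta\langle\alpha,x\rangle/d$. At most $d/4$ signs are revealed on average, so any output $\hat x$ has $\mathbb E\langle\alpha,\hat x\rangle\le d/2$ by Cauchy–Schwarz. Its error is at least $\rho^\beta/2$. $\square$

## B Proofs for Section 4

### B.1 Auxiliary lemmas

For (SMD), write $\theta_t=\nabla\Psi(x_t)$ and call $G_t=-\eta g_t$ the *input*. Then
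$$\theta_t=\theta_{t-1}+G_t-n_t,$$
where $n_t$ is an outer normal to $\mathcal S$ at $x_t$. In particular, $\langle n_t,x_t\rangle=\|n_t\|_*$. Summing the three-point identity gives, for $u\in\mathcal S$ and $i\le r$,
$$D(u,x_r)+\sum_{j=i+1}^r\langle n_j,x_j-u\rangle\le D(u,x_i)+\sum_{j=i+1}^r\langle G_j,x_j-u\rangle .\tag{2}$$
Every term on the left is nonnegative.

We also use a consequence of the Donsker–Varadhan formula [XR17]. If $\mathbb Ee^{\lambda F(x,\xi)}\le e^{\lambda^2/2d}$ for every fixed $x$ and every $\lambda>0$, then any $X$ jointly distributed with $\xi$ satisfies
$$\mathbb EF(X,\xi)\le\sqrt{2I(X;\xi)/d}.\tag{3}$$

**Lemma 1 (Limited amplification).** On the unit Euclidean ball, run $\ell\le\tau$ steps from $x_0=y$ with inputs $G_r=v+\xi_r$, where the $\xi_r$ are fixed. Put
$$b=\tau+\sum_r|\xi_r|,\qquad L=\log\big(e+(D(0,y)+b)/\tau\big).$$
The unit vectors $v$ can be partitioned into $\mathcal M$ classes, with $\log\mathcal M\le CLb^2/\tau^2$, such that $|\theta_\ell(v)-\theta_\ell(v')|\le5\tau$ within each class. Here $C$ is absolute.

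*Proof.* **1. Change time.** Write $n_r=\lambda_rx_r$ with $\lambda_r=|n_r|$. Let $\Lambda_r=\sum_{j\le r}\lambda_j$ and $\Lambda=\Lambda_\ell$. By (2) with $u=0$, we have $\Lambda\le D(0,y)+b$.

For $0<s\le\Lambda$, define
$$r(s)=\min\{r:\Lambda_r\ge s\},\qquad x(s)=x_{r(s)},\qquad P(s)=\int_0^sx,\qquad h(s)=\Lambda_{r(s)}-s .$$
Then $|x(s)|=1$ and $h(s)\ge0$. With $W_r=\theta_0+\sum_{j\le r}G_j$,
$$\theta_{r(s)}=W_{r(s)}-P(s)-h(s)x(s).\tag{4}$$

**2. Control the early motion.** Let $\Delta(s)=\max_{j\le r(s)}|x_j-y|$. Fix $s<s'$ and $i\le r(s)$. Apply (2) with $u=x_i$, and note that $\langle x_j,x_j-x_i\rangle\ge\frac12|x_j-x_i|^2$ when $|x_j|=1$. This gives
$$\int_s^{s'}|x(\sigma)-x_i|^2d\sigma\le4b\Delta(s').$$
Combining this with the case $i=0$ yields $(s'-s)\Delta(s)^2\le16b\Delta(s')$.

Choose $s'=(s+\Lambda)/2$. The finite quantity $F=\sup_s(\Lambda-s)\Delta(s)$ then satisfies $F^2\le64bF$. Therefore
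$$|x(s)-y|\le64b/(\Lambda-s).\tag{5}$$

**3. Define the classes.** First record $\Lambda^\circ=\tau\lfloor\Lambda/\tau\rfloor$, which has at most $e^L$ values. If $\Lambda^\circ=0$, record nothing more. Otherwise, on $(0,\Lambda^\circ]$ set
$$\omega(s)=\min\{2,128b/(\Lambda^\circ-s)\},\qquad B(s)=\sum_{j\le r(s)}(1+|\xi_j|).$$
We have $\int\omega\le128bL$, and $B$ is nondecreasing with values in $[0,b]$.

Split $(0,\Lambda^\circ]$ into $q=\lceil512Lb^2/\tau^2\rceil$ intervals of equal $\omega$-mass. Record $\lfloor qB/b\rfloor$ at their right endpoints. By monotonicity there are at most $4^q$ records, which proves the bound on $\mathcal M$.

Suppose $v,v'$ have the same records $c_1\le\dots\le c_q$, and put $c_0=0$. Use primes for the run with $v'$. On the $i$-th interval, $|B-B'|\le(c_i-c_{i-1}+1)b/q$. Hence
$$\int|B-B'|\,\omega\le\frac{2b}{q}\int\omega\le\tau^2/2 .\tag{6}$$

**4. Compare two runs in one class.** Put
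$$z(s)=r(s)(v-v')-P(s)+P'(s),\qquad \epsilon(s)=W'_{r(s)}-W'_{r'(s)}.$$
Then $|\epsilon|\le|B-B'|$, and (5) gives $|x-x'|\le\omega$. By (4) and the monotonicity of $\nabla\Psi$,
$$\langle z+\epsilon,x-x'\rangle\ge\langle hx-h'x',x-x'\rangle=(h+h')(1-\langle x,x'\rangle)\ge0 .$$
Between jumps of $r(s)$, it follows that
$$\frac{d}{ds}|z|^2=-2\langle z,x-x'\rangle\le2|B-B'|\,\omega .$$
By (6), these increases of $|z|^2$ total at most $\tau^2$. Start $z$ at $0$, and let $r$ make a final jump to $\ell$ at $\Lambda^\circ$. The jumps of $z$ have total length at most $2\ell$. Thus
$$|\ell(v-v')-P(\Lambda^\circ)+P'(\Lambda^\circ)|\le2\ell+\tau\le3\tau .$$
Finally, $\theta_\ell=W_\ell-P(\Lambda)$ and $|P(\Lambda)-P(\Lambda^\circ)|\le\tau$ in both runs. $\square$

### B.2 Proof of Theorem 2

**1. Construct the oracle.** In Definition 1, tilt the law of $\xi$ by $\|\xi\|_*^p$, normalize $\xi$, and symmetrize. By compactness, there is a symmetric law $\mu$ on $\{\|\xi\|_*=1\}$ with $\sup_{u\in\mathcal S}\mathbb E_\mu|\langle\xi,u\rangle|^p=\pi_p^{-p}$.

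Draw $v,\xi_1,\xi_2,\dots$ independently from $\mu$. Independently, draw i.i.d. $R_s\in[1,2T]$ with $\mathbb P(R_s\ge r)=1/r$ on that interval. Set
$$\epsilon=\tfrac\beta3\min\{1,\pi_pT^{-\beta}\},\qquad f(x)=-\epsilon\langle v,x\rangle,\qquad g_s=-\epsilon(v+R_s\xi_s).$$
Since $\mathbb ER_s^p\le(2T)^\kappa/\beta$, the directional $L^p$ norms given $v$ are at most $\epsilon(1+2T^\beta/(\beta\pi_p))\le1$.

**2. Find a jump that outweighs the signal.** Fix $t$, write $\eta_s=\eta_{t,s}$, and let $H=\sum_s\eta_s$. If $H=0$, then $\mathbb E\langle v,x_t\rangle=0$ and we are done.

Otherwise, the indices with $\eta_s\ge H/2T$ carry at least half of $H$. For each of them, $\mathbb P(\eta_sR_s\ge H)=\eta_s/H$. So with probability at least $1-e^{-1/2}$, some $s$ has $\eta_sR_s\ge H$. Condition on all the $R$'s and fix such an $s$.

**3. Exchange signal and noise.** Swapping $v$ and $\xi_s$ preserves the law. It subtracts a nonnegative multiple of $\xi_s-v$ from the argument of $A_t$. If $x_t'$ is the resulting iterate, monotonicity gives $\langle\xi_s-v,x_t-x_t'\rangle\ge0$. Taking expectations, we get $\mathbb E\langle v,x_t\rangle\le\mathbb E\langle\xi_s,x_t\rangle$. Hence
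$$\mathbb E\langle v,x_t\rangle\le\tfrac12\mathbb E\|v+\xi_s\|_*\le\tfrac12\pi_p\,(2\pi_p^{-p})^{1/p}=2^{-\beta}.$$
The second inequality uses Definition 1, symmetry, and $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$.

The error is therefore at least $\epsilon(1-e^{-1/2})(1-2^{-\beta})\ge0.23\,\beta\epsilon$. $\square$

### B.3 Proof of Theorem 3

For $d$ bounded in terms of $\kappa$, the instances of Proposition 1 suffice. So assume $d$ is large.

**1. Construct the oracle.** For $N=2^m$ and $0\le k\le m$, put
$$K_k=100(k+1),\qquad\tau_k=2^{m-k},\qquad a_k=K_k\tau_k.$$
The sequence $a_k$ is nonincreasing. Let $R=\max_ka_k\chi_k$, where the $\chi_k$ are independent Bernoulli variables with means $\min\{1,K_k/\tau_k\}$. Then
$$R\ge a_m,\qquad\mathbb ER\le10^4(m+1)^3,\qquad\mathbb ER^p\le\sum_kK_k^{p+1}\tau_k^\kappa\le C_\kappa N^\kappa .$$
Take the largest $m$ with $C_\kappa N^\kappa\le d^{p/2}$. Then $N^\beta\ge c_\kappa\sqrt d$ and $m=O_\kappa(\log d)$.

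Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $\rho=\min\{1,N/2T\}$. With probability $\rho$, the oracle is active and returns
$$-\tfrac12\rho^{-1/p}(v+RZ),\qquad Z\sim\mathcal N(0,I/d),$$
with fresh independent $R$ and $Z$. Otherwise it returns $0$. Assumption 1 holds with $f(x)=-\frac12\rho^\beta\langle v,x\rangle$.

Inactive calls leave the iterate unchanged. With probability at least $\frac12$, at most $N$ calls are active. Rescale $\Psi$ and count only active calls. It now suffices to prove that the inputs $G_r=v+R_rZ_r$ give
$$\mathbb E\langle v,x_n\rangle\le\tfrac12\qquad(1\le n\le N),\tag{7}$$
since the error is then at least $\rho^\beta/8$.

**2. Divide time at the last large jumps.** Let $t_k$ be the last $r\le n$ with $R_r\ge a_k$, or $0$ if there is none. Then $0=t_{-1}\le t_0\le\dots\le t_m=n$.

The event $\mathcal A=\{n-t_k\le\tau_k\text{ for all }0\le k\le m\}$ fails with probability at most $\sum_ke^{-K_k}<0.1$. On $\mathcal A$, the window $(t_{k-1},t_k]$ lies within the last $2\tau_k$ steps.

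Let $\mathcal G$ be generated by all the $R_r$ and by the $Z_r$ with $r\notin\{t_0,\dots,t_m\}$. It is independent of $v$. For each nonempty window, set
$$w_k=\theta_{t_k-1}+v+R_{t_k}Z_{t_k}.$$
This vector determines $x_{t_k}$. In particular, the last $w_k$ determines $x_n$.

**3. Bound the information in each window.** Work on $\mathcal A$, and condition on $\mathcal G$ and the earlier $w$'s. Apply Lemma 1 with $\tau=2\tau_k$ to the steps strictly between $t_{k-1}$ and $t_k$. It gives $\mathcal M_k$ classes. On each class, the values of $\theta_{t_k-1}+v$ have diameter at most $12\tau_k$.

The vector $Z_{t_k}$ is still independent of $v$, and $R_{t_k}\ge a_k$. Revealing the class and then bounding the divergence between Gaussians shows that the conditional information between $v$ and $w_k$ is at most
$$\log\mathcal M_k+\frac{d(12\tau_k)^2}{2a_k^2}=\log\mathcal M_k+\frac{72d}{K_k^2}.$$
The second terms sum to less than $0.012d$.

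For the first terms, the parameters of Lemma 1 satisfy $\mathbb E[\mathbf 1_{\mathcal A}b/\tau]\le1+\mathbb ER$. By (2), we also have $\mathbb ED(0,y)\le N(1+\mathbb ER)$. Since $v$ takes $2^d$ values, we may assume $\log\mathcal M_k\le d$, and so
$$\log\mathcal M_k\le d^{3/4}(\log\mathcal M_k)^{1/4}\le Cd^{3/4}(b/\tau)^{1/2}L^{1/4}.$$
The Cauchy–Schwarz and Jensen inequalities give
$$\sum_k\mathbb E[\mathbf 1_{\mathcal A}\log\mathcal M_k]\le d^{3/4}(m+2)^{O(1)}=o(d).$$

**4. Conclude.** By the chain rule, the information between $v$ and $x_n$ given $\mathcal G$ integrates over $\mathcal A$ to at most $0.02d$. Apply (3) conditionally, with $F(x,v)=\langle v,x\rangle$. We obtain $\mathbb E\langle v,x_n\rangle\le0.1+0.2$, which proves (7).

For the cube, rescale it to $[-d^{-1/2},d^{-1/2}]^d$ and use the same instances. When $\Psi$ is separable, the projection clamps each coordinate of $\theta$ to a fixed interval. This map is nonexpansive, so the conclusion of Lemma 1 holds with one class. The rest of the proof is unchanged. $\square$

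### B.4 Proof of Theorem 4

By Proposition 1, we may again assume $d$ is large. Normalize so that $\eta=1$, $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Suppose that every instance satisfies
$$T\mathcal R_T\le V:=c_\kappa\sqrt d\,T^{1/p}/\log^{16}(2d),$$
where $c_\kappa\le1$ is small. Asymptotic notation below refers to $T\to\infty$ with $d,\kappa,c_\kappa$ fixed, and is uniform in $\Psi$. The letter $c$ denotes positive absolute constants.

**1. Bound the potential.** For $\|v\|_1=1$, give exact gradients of $f(x)=-(4V/T)\langle v,x\rangle$. Some $t<T$ must have $\langle v,x_t\rangle\ge\frac34$. By (2) with $u=0$, we have $\sum_{j\le t}\|n_j\|_1\le4V$. Hence $\Psi(x_t)\le\|\theta_t\|_1\le8V$.

By separation, the convex set $\{\Psi\le8V\}$ contains $\frac34\mathcal S$. Consequently,
$$\|\nabla\Psi(x)\|_1\le32V,\qquad D(u,x)\le40V\qquad(u,x\in\tfrac12\mathcal S).\tag{8}$$

**2. Choose a point and a scale.** Let $\xi$ be uniform on $\{\pm1/d\}^d$. Its directional $L^p$ norms are at most $d^{-1/2}$. Define
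$$w(a,x,\xi)=\max_{u\in\mathcal S}\{\langle\xi,u\rangle-D(u,x)/a\},\qquad J(x,y)=\min_{z\in\mathcal S}\{D(x,z)+D(y,z)\}.$$
Let $y(a,x,\xi)$ be the maximizer in $w$. It is the mirror step from $x$ with input $a\xi$. Set
$$m=\lceil\log_2(160d^{1/2+1/\kappa})\rceil,\quad a_k=160V2^{-k},\quad s=\frac1{3072m^3},\quad\delta=\frac{s}{32m}.$$
We claim that some $x^*\in\frac12\mathcal S$ satisfies one of the following.

- **(A)** $\mathbb EJ(x^*,y(a,x^*,\xi))\ge\delta a$ for some $a\in\{a_0,\dots,a_{m-1}\}$.
- **(B)** $\mathbb Ew(a_m,x^*,\xi)\ge\frac18$.

Suppose (A) fails everywhere. Draw $X_0$ uniformly from $(\frac12-ms)\mathcal S$. With independent copies $\xi_k$, put
$$Y_k=y(a_{k-1},X_{k-1},\xi_k),\qquad X_k=(1-s)X_{k-1}+sY_k\in\tfrac12\mathcal S .$$

Monge–Ampère measures are superadditive [Fig17, Chapter 2]. In particular, $\operatorname{vol}(\nabla(F_1+F_2)(E))\ge\operatorname{vol}(\nabla F_1(E))$ for convex $C^1$ functions $F_1,F_2$ and Borel sets $E$. Let $\Phi(\theta)=\max_{u\in\mathcal S}\{\langle\theta,u\rangle-\Psi(u)\}$. For fixed $\xi_k$, the point $X_k$ is the gradient of
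$$(1-s)\Psi^\star+s\Phi(\cdot+a_{k-1}\xi_k)$$
at $\nabla\Psi(X_{k-1})$. The map $X_{k-1}\mapsto X_k$ therefore multiplies volumes by at least $(1-s)^d$.

Given the $\xi$'s, the density of $X_k$ relative to the uniform law on $\frac12\mathcal S$ is thus at most $(1-2ms)^{-d}(1-s)^{-md}\le e^{6msd}$. Hence $I(X_k;\xi_k)\le6msd$.

Let $W_k=\mathbb Ew(a_k,X_k,\xi)$ with $\xi$ independent of $X_k$. By (8), $W_0\ge\frac14$. Changing one sign of $\xi$ changes $w$ by at most $2/d$, so the bounded differences inequality lets us apply (3) to $w-\mathbb E_\xi w$.

Also, $sD(Y_k,X_k)\le J(X_{k-1},Y_k)$, because $X_k$ minimizes $(1-s)D(X_{k-1},\cdot)+sD(Y_k,\cdot)$. Combining these facts,
$$W_{k-1}\le\mathbb E\langle\xi_k,Y_k\rangle\le\mathbb Ew(a_k,X_k,\xi_k)+\frac{\mathbb ED(Y_k,X_k)}{a_k}\le W_k+\sqrt{12ms}+\frac{2\delta}{s}=W_k+\frac1{8m}.$$
Thus $W_m\ge\frac18$, which gives (B).

**3. Steer the dual iterate.** Put $u_t=x_t-x^*$ and $\zeta_t=\theta_t-\nabla\Psi(x^*)$. Define
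$$Q(\zeta)=\|\zeta\|_1+2\max_{u\in\mathcal S}\{\langle\zeta,u-x^*\rangle-D(u,x^*)\}.$$
This function is convex, $4$-Lipschitz in $\ell_1$, and zero at $0$. Moreover,
$$Q_t:=Q(\zeta_t)=\|\zeta_t\|_1+2D(x^*,x_t),\qquad Q_0\le128V\le a_0.$$
Since $\langle n_t,u_t\rangle\ge\frac12\|n_t\|_1$, we have $Q(\zeta_t)\le Q(\zeta_t+n_t)$. That is, projection never increases $Q$. For $\gamma\in[0,1]$, it follows that
$$g_{t+1}=\gamma\zeta_t+h\quad\Longrightarrow\quad Q_{t+1}\le(1-\gamma)Q_t+4\|h\|_1 .\tag{9}$$

Let $M=48a_0$ and $\hat D(x)=\inf_{u\in\mathbb R^d}\{D(u,x^*)+M\|x-u\|_\infty\}$. This function is convex, nonnegative, $M$-Lipschitz, and zero at $x^*$. If $Q_t\le M$, then $\zeta_t\in\partial\hat D(x_t)$. Both oracles below keep $Q_t\le M$. At all other points, let them return exact subgradients.

**4. Case (A).** Take $\gamma=1/(4M)$ and
$$f(x)=\gamma\big(\hat D(x)+a\|x-x^*\|_\infty^2\big).$$
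It has a subgradient $\bar g_t=\gamma(\zeta_t+ah_t)$ with $\|h_t\|_1=2\|u_t\|_\infty\le3$. Let $\rho=\frac12(\sqrt d/2a)^p$. Then $\rho=o(\gamma)$, $\gamma=o(1)$ and $\gamma T\to\infty$.

Call $t$ *ready* if $Q_t\le a/\sqrt d$. The oracle acts as follows.

- At a time that is not ready, it returns $\bar g_t$.
- At a ready time, with probability $\rho$, it *jumps* by returning $\zeta_t-a\xi$. This sets $x_{t+1}=y(a,x^*,\xi)$.
- At a ready time without a jump, it returns $(\bar g_t-\rho\zeta_t)/(1-\rho)$.

The oracle is unbiased. By (9), a jump gives $Q_{t+1}\le4a$, while every other step gives
$$Q_{t+1}\le(1-\gamma/2)Q_t+16\gamma a\|u_t\|_\infty .$$
Hence $Q_t\le M$ always, and $Q_t\le48a$ after the first jump. Outputs other than jumps have $\ell_1$-norm at most $\frac12$. Jumps contribute at most $\rho(2a/\sqrt d)^p=\frac12$ to each directional moment. So Assumption 1 holds.

The regret hypothesis gives $\gamma a\sum_t\mathbb E\|u_t\|_\infty^2\le V$. Summing the recursion for $Q_t$ therefore yields
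$$\frac1T\sum_{t<T}\mathbb EQ_t\le\frac{2Q_0}{\gamma T}+32a\sqrt{\frac V{\gamma aT}}+\frac{8a\rho}\gamma=o(a).$$
In expectation, all but $o(T)$ times are ready.

Call a jump to $y$ *costly* if $J(x^*,y)\ge\delta a/2$. Since $J(x^*,y)\le D(x^*,y)\le2a$, condition (A) shows that a jump is costly with probability at least $\delta/4$. The expected number of costly jumps before time $T/2$ is thus at least $c\delta\rho T$.

Consider the iterates $j\le\delta/(432\gamma)$ steps after a costly jump to $y$. Until another jump occurs, the inputs have $\ell_1$-norm at most $54\gamma a$. By (2) with $u=y$,
$$D(y,x_t)\le108\gamma aj\le\delta a/4,\qquad\text{and so}\qquad D(x^*,x_t)\ge\delta a/4 .$$
For large $d$, we have $\delta/2>d^{-1/2}$. These times are therefore not ready, and by induction no jump interrupts the period.

Since $D(x^*,x_t)\le\langle\zeta_t,u_t\rangle$, we also have $\|u_t\|_\infty\ge\delta/192$ throughout the period. Each period thus costs at least $c\delta^3a$. The periods are disjoint and end before $T$, so
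$$V\ge c\delta^4a\rho T\ge c\delta^4d^{p/2}V^{-\kappa}T.$$
This gives $V\ge cm^{-16}\sqrt d\,T^{1/p}$, a contradiction when $c_\kappa$ is small enough.

**5. Case (B).** Now $a=a_m\le T^{1/p}d^{-1/\kappa}$. Take $\gamma=(7a)^{-p}$, so that $\gamma T\ge d^2/49$, and let
$$f(x)=\gamma\big(\hat D(x)+\tfrac a{32}\|x-x^*\|_\infty\big).$$
It has a subgradient $\gamma(\zeta_t+ah_t)$ with $\|h_t\|_1\le\frac1{32}$.

While $Q_t>5a$, return this subgradient, whose norm is $o(1)$. By (9), $Q_t\le e^{-\gamma t}2^ma+a/8$ during this phase. The phase therefore ends by time $\lceil m/\gamma\rceil\le T/4$.

Once $Q_t\le5a$, return $\zeta_t+ah_t-a\xi$ with probability $\gamma$, and $0$ otherwise. By (9), the condition $Q_t\le5a$ persists. The oracle is unbiased and its output has $\ell_1$-norm at most $7a$, so Assumption 1 holds.

After an active call, the new iterate $x^+$ maximizes $\langle\xi-h_t,u\rangle-D(u,x^*)/a$ over $u\in\mathcal S$. By (B),
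$$\mathbb E\|x^+-x^*\|_\infty\ge\mathbb E\langle\xi,x^+\rangle\ge\mathbb Ew(a,x^*,\xi)-\tfrac1{16}\ge\tfrac1{16}.$$
The iterate stays there until the next active call, and the activity pattern is independent of the $\xi$'s. For $t\ge T/2$, an active call has occurred with probability at least $\frac12$. Hence
$$T\mathcal R_T\ge c\gamma aT\ge c\,d\,T^{1/p}>V$$
for large $d$. This contradiction completes the proof. $\square$
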